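\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Square-Root Law for Multi-Task Learning\\ with Misspecified Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well an arbitrary multi-task method can be protected against a misspecified structure and outlier tasks. Let $\lambda_0$ be the error of learning one task alone. Even when a structure is as informative as data pooling, moving each task by $\delta$ can force an error of order $\sqrt{\delta\lambda_0}$ on one of them, and an $\varepsilon$ fraction of outliers can force an error of order $\sqrt{\varepsilon}\lambda_0$ on an inlier. Hence no estimator extends the task-wise guarantee of Duan and Wang to general structures. We prove a lower bound for every learning curve and match it with a black-box wrapper for general $M$-estimation. The average-error guarantee does extend, but a black-box wrapper needs exponentially many calls to attain it.
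\end{abstract}

\section{Introduction}

Multi-task learning (MTL) gains accuracy by postulating a structure that ties the tasks together. The postulate is seldom exact. One would like a general way to turn a method that works under the structure into one that works when the structure holds only approximately, and only for most tasks. This paper finds the best guarantee that such a conversion can offer.

Consider $m$ tasks with parameters $\theta_1^\star,\dots,\theta_m^\star\in\R^d$ and empirical losses $f_1,\dots,f_m$, each based on $n$ samples. A \emph{structure} is a set $\Omega\subseteq\R^{d\times m}$, and the usual way to exploit it is to solve
\begin{equation}\label{eq-erm}
\min_{\Gamma\in\Omega}\ \sum_{j} f_j(\gamma_j).
\end{equation}
Duan and Wang \cite{DW} proposed ARMUL, the relaxation
\begin{equation}\label{eq-armul}
\min_{\Theta\in\R^{d\times m},\,\Gamma\in\Omega}\ \sum_{j}\big[f_j(\theta_j)+\lambda\|\theta_j-\gamma_j\|\big],
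\end{equation}
as a wrapper for every method of the form \eqref{eq-erm}. Put $\lambda_0=\sqrt{d/n}$ and ignore logarithms for now. They showed that, whatever $\Omega$ is, ARMUL with $\lambda\asymp\lambda_0$ has error $O(\lambda_0)$ on each task. For pooled, clustered and low-rank structures they proved much more. Suppose that the tasks in a set $S$ with $|S^c|\le\varepsilon m$ are within $\delta$ of the structure. For data pooling, where $\Omega$ consists of matrices with equal columns, their bounds are
\begin{align}
\max_{j\in S}\|\widehat\theta_j-\theta_j^\star\|
&\lesssim \frac{\lambda_0}{\sqrt m}+\min\{\delta,\lambda_0\}+\varepsilon\lambda_0,\label{eq-dw-max}\\
\Big(\frac1m\sum_{j=1}^m\|\widehat\theta_j-\theta_j^\star\|^2\Big)^{1/2}
&\lesssim \frac{\lambda_0}{\sqrt m}+\min\{\delta,\lambda_0\}+\sqrt\varepsilon\,\lambda_0.\label{eq-dw-avg}
\end{align}

We ask how far these results can be extended, by ARMUL or by any other procedure. Suppose that $\Omega$ is as informative as data pooling: when it holds exactly, $s$ randomly chosen tasks can all be estimated with error $O(\lambda_0/\sqrt s)$. We show that \eqref{eq-dw-avg} is then always attainable and that \eqref{eq-dw-max} is not. Over such structures, the worst minimax error for an inlier has order
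\begin{equation}\label{eq-law}
\frac{\lambda_0}{\sqrt m}+\min\big\{\sqrt d\,\delta,\ \sqrt{\delta\lambda_0},\ \lambda_0\big\}+\sqrt\varepsilon\,\lambda_0 .
\end{equation}
For example, a discrepancy $\delta=n^{-1/2}$ costs $d^{1/4}n^{-1/2}$, however many tasks there are.

The rate \eqref{eq-law} is one case of a general law. Let $r(s)$ be the error of a method on $s$ random tasks when $\Omega$ is correct. Apart from an additive $\delta$ and the cap $\lambda_0$, the best error $\rho$ that can be guaranteed from this information solves
\begin{equation}\label{eq-fixed}
\rho\approx r(m_{\rm eff}),\qquad
m_{\rm eff}=\min\Big\{m,\ \frac1\varepsilon,\ \frac{1+n\rho^2}{n\delta^2}\Big\}.
\end{equation}
Thus misspecification limits the number of tasks that can be put to use. No regularity of $r$ beyond monotonicity is needed.

\paragraph*{Main contributions}
\begin{itemize}
\item (Lower bound) For every learning curve $r$, we construct one permutation-invariant structure on which \eqref{eq-erm} has curve $r$ and no estimator beats \eqref{eq-fixed}, at any $(\varepsilon,\delta)$. The data are Gaussian and uncontaminated, and the estimator may know $\Omega$, $\varepsilon$ and $\delta$.
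\item (Matching wrapper) We attain \eqref{eq-fixed} for general $M$-estimation, under the regularity conditions of \cite{DW}, using the given method as a black box. A variant attains \eqref{eq-dw-avg}. Both adapt to $(\varepsilon,\delta)$ at a logarithmic cost and tolerate arbitrary contamination of the outliers.
\item (Number of calls) With $N$ calls to the black box, $n\rho^2$ in \eqref{eq-fixed} must be replaced by $\min\{n\rho^2,\log N\}$. The resulting obstruction also applies to the average error.
\end{itemize}

\paragraph*{Related work}
The closest work is \cite{DW}. Its later refinements treat particular structures. Tian, Gu and Feng \cite{TGF} analyzed approximately shared linear representations with outliers. Kim \cite{Kim} removed eigenvalue conditions for regression tasks around a common center. Tian, Li and Avella Medina \cite{TLA} showed that many regularized methods incur the term $\varepsilon\lambda_0$ in \eqref{eq-dw-max}, and reduced it to nearly $\varepsilon/\sqrt n$ in a broad regime by filtering. By our results, neither rate survives for general $\Omega$. The negative results in \cite{HK,HX,CM} concern the cost of not knowing how similar the tasks are, whereas ours hold when $(\varepsilon,\delta)$ is known.

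Amplification of a uniform approximation error is familiar from linear bandits and reinforcement learning \cite{DKWY,LSW}. Our outlier example, in which a few informative tasks are erased, is similar in spirit to the subtractive contamination example of Ben-David, Bie, Kamath and Lechner \cite{BBKL}. Oracle lower bounds for reductions in robust learning appear in \cite{MHS}.

The wrapper combines known devices. Running a learner on many modified inputs and validating the outputs is the idea of the reduction of Hopkins, Kane, Lovett and Mahajan \cite{HKLM}. We modify inputs by objective perturbation \cite{CMS} and analyze this by a change of measure, as in randomized smoothing \cite{CRK}. We also use subsampling with a metric median \cite{NRS,HS}, limited translation \cite{EM}, and Goldenshluger--Lepski selection \cite{GL}. To our knowledge, the law \eqref{eq-fixed} and its optimality are new.

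\paragraph*{Outline}
Section~\ref{sec-warmup} derives the square root in a linear example. Section~\ref{sec-method} describes the wrapper, Section~\ref{sec-theory} states the upper and lower bounds, and Section~\ref{sec-disc} discusses their scope. The appendices contain the remaining proofs.

\paragraph*{Notation}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $B(x,a)$ for a closed ball and $\Phi$ for the standard normal distribution function. Columns of $\Theta$ and $\Gamma$ are $\theta_j$ and $\gamma_j$. For $k\le d$, $\R^k$ is the span of the first $k$ basis vectors $e_1,\dots,e_k$ of $\R^d$. The symbols $c,C,\lesssim,\asymp$ involve constants that depend only on the regularity constants of the model. Throughout, $m,n\ge2$.

\section{Warm-up: a linear structure with one leveraged task}\label{sec-warmup}

\subsection{Problem setup}

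In this section we observe independent sample means $x_j\sim N(\theta_j^\star,I_d/n)$. The following notion extends the relatedness assumptions of \cite{DW} to an arbitrary structure.

\begin{definition}[Task relatedness]
Let $\varepsilon\in[0,1]$ and $\delta\ge0$. The matrix $\Theta^\star$ is \emph{$(\varepsilon,\delta)$-related to $\Omega$} if there are $\Gamma\in\Omega$ and $S\subseteq[m]$ with $|S^c|\le\varepsilon m$ and $\max_{j\in S}\|\theta_j^\star-\gamma_j\|\le\delta$. Tasks in $S$ are \emph{inliers}.
\end{definition}

For $k\in[d]$, consider the linear space
\[
\Omega_k=\big\{(\sqrt{d/k}\,\beta,\ \beta,\ \dots,\ \beta):\ \beta\in\R^k\big\}.
\]
The case $k=d$ is data pooling. For smaller $k$ there is less to learn, but the first task is more sensitive to it. ARMUL is a convex program for every $k$.

\subsection{Amplification of the discrepancy}

\begin{theorem}[A linear example]\label{thm-linear}
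If $\Theta^\star\in\Omega_k$, constrained least squares on any set $T$ of $s$ tasks satisfies $\E\max_{j\in T}\|\widehat\theta_j-\theta_j^\star\|^2\le\lambda_0^2/s$. However, for $0<\delta\le\lambda_0$ and $k=\lceil\delta\sqrt{nd}\rceil$,
\[
\inf_{\widehat\theta_1}\ \sup_{\Theta^\star}\ \E\|\widehat\theta_1-\theta_1^\star\|^2\ \ge\ \frac1{14}\min\{d\delta^2,\ \delta\lambda_0\},
\]
where the supremum is over matrices that are $(0,\delta)$-related to $\Omega_k$.
\end{theorem}

\begin{proof}
Every loading is at least one, so $\E\|\widehat\beta-\beta\|^2\le k/(sn)$. Multiplying by $d/k$ gives the first claim.

For the second, set $\theta_j^\star=0$ for $j\ge2$. Any $\theta_1^\star\in\R^k$ of norm at most $\delta\sqrt{d/k}$ is then allowed. Give it independent coordinates, uniform on $\{-b,b\}$, with $b=\min\{\delta\sqrt d/k,\,n^{-1/2}\}$. Every estimator misses each sign with probability at least $\Phi(-1)>1/7$, at a cost of at least $b^2$. The risk is therefore at least $\min\{d\delta^2/k,\,k/n\}/7$. If $\delta\sqrt{nd}\le1$, this equals $d\delta^2/7$. Otherwise $\delta\sqrt{nd}\le k\le2\delta\sqrt{nd}$, and it is at least $\delta\lambda_0/14$.
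\end{proof}

\subsection{Discussions}

\subsubsection{Why the square root is the worst case}
A nonlinear structure could conceivably amplify $\delta$ much more. The following outline, made rigorous in Appendix~\ref{app-upper}, shows why it cannot. Moving $s$ tasks by $\delta$ changes the log-likelihood by about $sn\delta^2$. If we add fresh noise to the data $e^{O(sn\delta^2)}$ times, one of the copies will behave as though the structure were exact. The given method then returns a list with one entry of error $r(s)$. A task can choose from this list with its own data, at a squared error of order $n^{-1}\log(\text{list size})\asymp s\delta^2$. For $r(s)^2=\lambda_0^2/s$, the sum $r(s)^2+s\delta^2$ has minimum of order $\delta\lambda_0$.

\subsubsection{Why a new wrapper is needed}
ARMUL does not attain the law on every structure. Take $\Omega=\{0,\Gamma'\}$ with $\Gamma'=(Re_1,\dots,Re_1,R^2e_1)$, fix $\lambda>0$ and let $R\to\infty$. When $\Omega$ is correct, a single task identifies the whole matrix with probability tending to one. Now let $\Theta^\star=(0,\dots,0,R^2e_1)$, which has one outlier, and use $f_j(\theta)=\|\theta-x_j\|^2/2$. After minimizing over $\Theta$, the objective \eqref{eq-armul} is asymptotic to $\lambda R^2$ at $\Gamma=0$ and to $(m-1)\lambda R$ at $\Gamma'$. So ARMUL selects $\Gamma'$, and $\widehat\theta_j\to x_j+\lambda e_1$ for every inlier. None of them gains anything.

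\section{Methodologies}\label{sec-method}

From now on each task has $2n$ samples. Task $j$ consists of a loss $\ell_j(\theta,\xi)$ and a distribution for $\xi$. Its population loss is $F_j$, with minimizer $\theta_j^\star$. Let $f_j$ and $g_j$ be the empirical losses on the first and second halves of its data, and let $\widetilde\theta_j$ minimize $f_j$. (If contaminated data admit no minimizer, choose $\widetilde\theta_j$ arbitrarily.) Losses that differ by an additive constant are identified.

\subsection{Base methods and learning curves}

A \emph{base method} $\cA$ is a measurable map that takes a set $T\subseteq[m]$ and one empirical loss for each $i\in T$, and returns vectors $(\cA_i)_{i\in T}$. An example is \eqref{eq-erm} with the sum restricted to $T$. Let $\cP$ be the class of tasks for which $\cA$ was designed. We assume that every point of $\R^d$ is the minimizer of some task in $\cP$.

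\begin{definition}[Learning curve]\label{def-curve}
A non-increasing $r:[m]\to[0,\infty)$ is a \emph{learning curve of $\cA$ on $\Omega$ at level $t$} if the following holds. Take any $m$ tasks in $\cP$ whose minimizers form a matrix $\Gamma\in\Omega$, and draw $n$ independent samples from each. For any $j,s\in[m]$, let $T$ be uniform among the $s$-subsets of $[m]$ that contain $j$. Then $\cA$, applied to $T$, satisfies
\[
\PP\Big(\max_{i\in T}\|\cA_i-\gamma_i\|>r(s)\Big)\le e^{-2t}.
\]
For $\rho\ge r(m)$, we put $s(\rho)=\min\{s:r(s)\le\rho\}$.
\end{definition}

The definition says nothing about $\cA$ outside $\Omega$. It uses random subsets because guarantees for clustered and low-rank structures need balanced collections of tasks. Large random subsets inherit balancedness, while arbitrary ones need not.

The wrapper rests on the following operation. To \emph{recenter task $j$ at $\gamma$}, attach to each sample an independent $z\sim N(-\nabla F_j(\gamma),I_d)$ and use the loss $\ell_j(\theta,\xi)+\langle z,\theta\rangle$. The new population minimizer is $\gamma$. The Hessians are unchanged, and the gradient noise gains a standard Gaussian vector.

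\begin{example}[Gaussian model]\label{ex-gauss}
Let $\xi\sim N(\theta_j^\star,I_d)$ and $\ell_j(\theta,\xi)=\|\theta-\xi\|^2/2$. Recentering at $\gamma$ gives the same loss with data $\xi-z\sim N(\gamma,2I_d)$. In this model we take $\cP$ to be Gaussian mean estimation with covariance $2I_d$. A base method is then a function of vectors $(x_i)_{i\in T}$, and Definition~\ref{def-curve} refers to $x_i\sim N(\gamma_i,2I_d/n)$.
\end{example}

\subsection{The wrapper}

We cannot recenter the tasks, because $\Gamma$ and $F_j$ are unknown. Instead we draw centered tilts repeatedly. Below, $\lambda$ is the radius in Lemma~\ref{lem-dw}, and $\kappa_1,\kappa_2$ are sufficiently large constants, chosen in that order.

\begin{algo}[Input: a task $j$, a subset size $s$, a list size $Q$]\label{alg}
Repeat the following steps independently $\lceil8t\rceil$ times.
\begin{enumerate}
\item Draw $T$ uniformly among the $s$-subsets of $[m]$ that contain $j$.
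\item For each $q\in[Q]$, draw independent $z_i^q\sim N(0,I_d/n)$, $i\in T$, and run $\cA$ on the losses $f_i+\langle z_i^q,\cdot\rangle$. Let $u_i^q$ be the projection of the $i$-th output onto $B(\widetilde\theta_i,\lambda)$.
\item Let $V=\{j\}$ (\emph{individual validation}) or $V=T$ (\emph{joint validation}). Record $u_j^{\widehat q}$, where $\widehat q$ is the smallest minimizer of $\sum_{i\in V}g_i(u_i^q)+\kappa_1n^{-1}\log q$.
\end{enumerate}
Return a metric median of the recorded points. This is a recorded point around which the smallest ball containing more than half of them has minimal radius.
\end{algo}

To adapt to $(\varepsilon,\delta)$, we compare several runs. Given points $y_a$ in a normed space, indexed by a finite totally ordered set, and non-decreasing weights $w(a)\ge0$, we select $y_{\widehat a}$, where $\widehat a$ minimizes
\begin{equation}\label{eq-gl}
w(a)+\max_{a'\ge a}\big(\|y_a-y_{a'}\|-2w(a')\big)_+ .
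\end{equation}
There are two versions of the wrapper.
\begin{enumerate}
\item \emph{Individual wrapper.} Fix a finite nonempty set $\cR\subseteq[r(m),\infty)$ and a budget $h\in(0,\infty]$. For task $j$ and each $\rho\in\cR$, run Algorithm~\ref{alg} with individual validation, $s=s(\rho)$ and
\[
Q=\begin{cases}1,& n\rho^2<t,\\ \lceil10\exp(\min\{n\rho^2,h\})\rceil,& n\rho^2\ge t.\end{cases}
\]
Select $\widehat\theta_j$ by \eqref{eq-gl} with $w(\rho)=\kappa_2\rho$.
\item \emph{Joint wrapper.} For each $s\in[m]$, form a matrix $\widehat\Theta^s$ by running Algorithm~\ref{alg} for every $j$ with joint validation and $Q=\lceil10\exp(L^2sn\lambda^2)\rceil$. Here $L$ is the smoothness constant in Assumption~\ref{as-reg}. Select $\widehat\Theta$ by \eqref{eq-gl}, with the order on $s$ reversed, the norm $m^{-1/2}\|\cdot\|_{\rm F}$ and $w(s)=\kappa_2(r(s)+\lambda/\sqrt s)$.
\end{enumerate}

\section{Theoretical analysis}\label{sec-theory}

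\subsection{Problem setup}

Our first assumption collects Assumptions 4.1 and 4.2 of \cite{DW} and their sample size condition.

\begin{assumption}[Regularity]\label{as-reg}
The samples are independent, and identically distributed within each task. Each $\ell_j(\cdot,\xi)$ is convex and twice differentiable. There are positive constants $\mu,L,M,\sigma,\tau,p$ such that, for all $j$, all $\theta\in B(\theta_j^\star,M)$ and all unit vectors $v$,
\[
\mu I\preceq\nabla^2F_j(\theta)\preceq LI,\quad
\|\langle v,\nabla\ell_j(\theta_j^\star,\xi)\rangle\|_{\psi_2}\le\sigma,\quad
\|v^\top[\nabla^2\ell_j(\theta,\xi)-\E\nabla^2\ell_j(\theta,\xi)]v\|_{\psi_1}\le\tau^2 .
\]
The Lipschitz constant of $\nabla^2\ell_j(\cdot,\xi)$ on this ball has mean at most $\tau^3d^p$. Finally, $t\ge40$ and $n\ge Cd(t+\log m)\log n$ for a large enough $C$.
\end{assumption}

\begin{lemma}[{\cite[Lemma D.1 and Theorem A.1]{DW}}]\label{lem-dw}
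Under Assumption~\ref{as-reg}, there is a constant $C$ for which $\lambda=C\sqrt{(d+\log m+t)/n}$ is at most $M/2$ and, with probability at least $1-e^{-t}$, every $j\in[m]$ satisfies
\[
\|\widetilde\theta_j-\theta_j^\star\|\le\lambda
\qquad\text{and}\qquad
\tfrac\mu2I\preceq\nabla^2f_j\preceq\tfrac{3L}2I\ \text{ on }B(\theta_j^\star,M).
\]
\end{lemma}

\begin{assumption}[Base method]\label{as-base}
The method $\cA$ has learning curve $r$ on $\Omega$ at level $t$. The class $\cP$ contains the recentering of each task $j$ at each point of $B(\theta_j^\star,M/2)$.
\end{assumption}

\begin{assumption}[Task relatedness]\label{as-rel}
$\Theta^\star$ is $(\varepsilon,\delta)$-related to $\Omega$, with a fixed inlier set $S$. An adversary who sees all samples may replace the data of tasks in $S^c$.
\end{assumption}

\subsection{Individual errors}

\begin{theorem}[Individual wrapper]\label{thm-upper}
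Let Assumptions~\ref{as-reg}--\ref{as-rel} hold and put $c_0=\min\{1/40,\,1/(8L^2)\}$. With probability at least $1-2e^{-t}$, every uncontaminated task has $\|\widehat\theta_j-\theta_j^\star\|\le2\lambda$. Suppose further that $\rho\in\cR$ satisfies
\begin{equation}\label{eq-adm}
(s(\rho)-1)\,\varepsilon\le c_0
\qquad\text{and}\qquad
s(\rho)\,n\delta^2\le c_0\min\{t+n\rho^2,\ h\}.
\end{equation}
Then for each $j\in S$, with probability at least $1-5|\cR|e^{-t}$,
\[
\|\widehat\theta_j-\theta_j^\star\|\le C\min\{\rho+\delta,\ \lambda\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app-ind}. The wrapper does not use $\varepsilon$ or $\delta$. With $t$ a large multiple of $\log(m|\cR|)$, the bound holds for all inliers at once. For $h=\infty$, condition \eqref{eq-adm} is the precise form of \eqref{eq-fixed}.

Our main result shows that each restriction is necessary, whatever the curve. See Appendix~\ref{app-minimax} for the proof.

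\begin{theorem}[Minimax lower bound]\label{thm-lower}
Consider the Gaussian model of Example~\ref{ex-gauss}. For any $m,n,d$, any $t\ge1$ and any non-increasing $r:[m]\to[0,\infty)$, there is a closed set $\Omega\subseteq\R^{d\times m}$, invariant under permutations of the tasks, with two properties.
\begin{enumerate}
\item Constrained least squares \eqref{eq-erm} has learning curve $r$ on $\Omega$ at level $t$.
\item Let $\varepsilon\in[0,1]$, $\delta\ge0$ and $0<\rho\le\lambda_0$. Suppose that $\rho<r(m)$, or $\rho\le\delta$, or $\rho\ge r(m)$ and one of
\begin{equation}\label{eq-fail}
(s(\rho)-1)\,\varepsilon\ge4t,
\qquad
s(\rho)\,n\delta^2\ge C_0(t+n\rho^2)
\end{equation}
holds, where $C_0=25000$. Then
\[
\inf_{\widehat\theta_1}\ \sup_{\Theta^\star}\ \PP\Big(\|\widehat\theta_1-\theta_1^\star\|\ge\frac{\rho}{128}\Big)\ge\frac12 .
\]
The supremum is over matrices that are $(\varepsilon,\delta)$-related to $\Omega$ with $1\in S$. No data are contaminated.
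\end{enumerate}
\end{theorem}

To compare the two theorems, fix $t=40$ and work in the Gaussian model. Let $e(\Omega;\varepsilon,\delta)$ be the infimum of all $e$ for which some estimator has $\PP(\|\widehat\theta_1-\theta_1^\star\|>e)\le1/4$ on all $(\varepsilon,\delta)$-related matrices with $1\in S$. Let $e^\star(r;\varepsilon,\delta)$ be its supremum over structures that admit a base method with curve $r$. For $a>0$, define
\[
\rho_a=\min\big\{\rho\ge r(m):\ (s(\rho)-1)\varepsilon\le a,\ \ s(\rho)n\delta^2\le a(t+n\rho^2)\big\}.
\]
The minimum exists because $s(\cdot)$ is right-continuous and eventually equals one.

\begin{corollary}[Square-root law]\label{cor-law}
If $n$ satisfies Assumption~\ref{as-reg} and $\log m\le d$, then
\[
c\min\{\rho_{C_0}+\delta,\ \lambda_0\}\ \le\ e^\star(r;\varepsilon,\delta)\ \le\ C\min\{\rho_{c_0}+\delta,\ \lambda_0\}.
\]
For $r(s)=K\lambda_0/\sqrt s$, the quantity $e^\star(r;\varepsilon,\delta)$ has the order \eqref{eq-law}, with constants depending only on $K$.
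\end{corollary}

The radii $\rho_{C_0}$ and $\rho_{c_0}$ differ only by a constant rescaling of $\varepsilon$ and $\delta^2$, so no logarithm is lost. The proof is in Appendix~\ref{app-cor}. The corollary contradicts no theorem of \cite{DW}. It shows that \eqref{eq-dw-max} depends on features of the structures studied there that go beyond their accuracy under correct specification.

\subsection{Average error}

In Theorem~\ref{thm-linear}, a single task bears the cost of choosing from the list. Joint validation spreads this cost over $s$ tasks, and the amplification disappears.

\begin{theorem}[Joint wrapper]\label{thm-avg}
Let Assumptions~\ref{as-reg}--\ref{as-rel} hold. Let $U\supseteq S$ be the set of uncontaminated tasks and $s_\varepsilon=\min\{m,\lceil1/(40\varepsilon)\rceil\}$, with $s_0=m$. With probability at least $1-4m^2e^{-t}$,
\[
\frac1m\sum_{j\in U}\|\widehat\theta_j-\theta_j^\star\|^2
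\le C\Big(r(s_\varepsilon)^2+\frac{\lambda^2}m+\min\{\delta^2,\lambda^2\}+\varepsilon\lambda^2\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app-avg}. If $t$ is a large multiple of $\log m$ and $r(s)\lesssim\lambda/\sqrt s$, this is \eqref{eq-dw-avg}, now for every structure with that curve. Up to logarithms it cannot be improved even for data pooling \cite[Theorem 4.3]{DW}.

\subsection{The number of calls}

Both wrappers may call $\cA$ exponentially often. This is unavoidable. In the Gaussian model, an \emph{$N$-call wrapper} is a randomized estimator that knows $m,n,d,t,r,\delta$ and sees the data, but learns about $\Omega$ only through at most $N$ calls to $\cA$. The inputs $(T,(x_i)_{i\in T})$ are arbitrary and may be chosen adaptively.

\begin{theorem}[Oracle lower bound]\label{thm-oracle}
Let $t,N\ge1$, $r(m)\le\rho\le\lambda_0$ and $\delta\le\rho/2$. Suppose that
\[
s(\rho)\,n\delta^2\ge480\,(t+\log N).
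\]
For every $N$-call wrapper, there are a structure $\Omega$, a base method with curve $r$ on $\Omega$ at level $t$, and a matrix $\Theta^\star$ that is $(0,\delta)$-related to $\Omega$, such that
\[
\PP\Big(\frac1m\sum_{j=1}^m\|\widehat\theta_j-\theta_j^\star\|^2\ge\frac{\rho^2}{40}\Big)\ge\frac18 .
\]
The same statement holds with the average replaced by $\|\widehat\theta_1-\theta_1^\star\|^2$.
\end{theorem}

See Appendix~\ref{app-oracle} for the proof. For one task and one radius, the individual wrapper makes at most $\lceil8t\rceil\lceil10e^h\rceil$ calls. So when $h\ge t$, Theorems~\ref{thm-lower} and~\ref{thm-oracle} show that both terms of the minimum in \eqref{eq-adm} are sharp up to constants.

For $r(s)=\lambda_0/\sqrt s$ and constant $t$, the displayed condition holds whenever $\rho\le c\,\delta\sqrt{d/\log(2N)}$. Polynomially many calls therefore allow $\delta$ to be amplified by nearly $\sqrt d$, even on average. In particular, fix $A\ge1$ and suppose that $r(m)\le\delta\le\lambda_0/\sqrt{41A}$. Taking $\rho=\sqrt{41A}\,\delta$ shows that guaranteeing average squared error $A\delta^2$ with probability $0.9$ requires $\log N\ge cd/A-t$.

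\section{Discussions}\label{sec-disc}

We have identified the best guarantee under misspecification that follows from a learning curve alone. The average-error bound of \cite{DW} extends to all structures with the pooled curve, while their task-wise bound must be weakened to \eqref{eq-law}.

Our results are worst-case over structures, and a particular $\Omega$ may allow more, as data pooling does. The conditions on $\delta$ in \eqref{eq-adm} and \eqref{eq-fail} match at every level $t$, but those on $\varepsilon$ differ by a factor of order $t$. We have not closed this gap for growing $t$. The lower bound in $\varepsilon$ also relies on the subsets in Definition~\ref{def-curve} being random, whereas the examples for $\delta$ are learnable on every subset. Finally, Theorem~\ref{thm-oracle} concerns arbitrary base methods. Whether fewer calls suffice when the black box solves \eqref{eq-erm} exactly remains open.

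\appendix

\section{Proofs of the upper bounds}\label{app-upper}

Let $\cD$ denote all data before contamination. Let $\cE$ be the event that the conclusion of Lemma~\ref{lem-dw} holds for both halves of $\cD$, so $\PP(\cE)\ge1-2e^{-t}$. On $\cE$, the ball $B(\widetilde\theta_i,\lambda)$ of an uncontaminated task contains $\theta_i^\star$. Hence projection onto it does not increase the distance to $\theta_i^\star$, and every candidate satisfies
\begin{equation}\label{eq-safe}
\|u_i^q-\theta_i^\star\|\le2\lambda\le M .
\end{equation}
Each final estimate is one of the candidates. This proves the first claim of Theorem~\ref{thm-upper}, and it proves both upper bounds when $\delta>\lambda$. From now on assume $\delta\le\lambda\le M/2$, and let $\Gamma\in\Omega$ be the matrix given by Assumption~\ref{as-rel}.

\subsection{One repetition}

For a repetition of Algorithm~\ref{alg}, put $E_q^2=\sum_{i\in V}\|u_i^q-\theta_i^\star\|^2$. If $T\subseteq S$, the repetition depends only on $\cD$ and its own random draws, so the adversary cannot affect it.

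\begin{lemma}\label{lem-one}
Fix $j\in S$, a validation mode, $Q$, and $s$ with $(s-1)\varepsilon\le1/40$. Let $\Delta=L^2sn\delta^2$. There is a $\cD$-measurable event of probability at least $1-2e^{-t}$ such that, on its intersection with $\cE$, the following hold with conditional probability at least $7/8$ given $\cD$: $T\subseteq S$, and
\begin{enumerate}
\item[(a)] if $Q=1$ and $\Delta\le t/4$, then $E_{\widehat q}^2\le|V|(r(s)+\delta)^2$;
\item[(b)] if $Q\ge10e^\Delta$, then $E_{\widehat q}^2\le C\big[|V|(r(s)+\delta)^2+(t+\Delta)/n\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: the list contains a good entry.}
For $T\subseteq S$, call $z=(z_i)_{i\in T}$ \emph{successful} if $\cA$, run on $f_i+\langle z_i,\cdot\rangle$, returns vectors within $r(s)$ of $\gamma_i$ for all $i\in T$. Let $\eta(T)$ be the probability, given $\cD$, that $z$ is unsuccessful when its components are independent with
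\[
z_i\sim N(-\nabla F_i(\gamma_i),I_d/n).
\]
Set $\eta(T)=0$ if $T\not\subseteq S$. Under this law, the inputs are the empirical losses of the inliers recentered at $\gamma_i$, and these tasks belong to $\cP$. Complete them with tasks from $\cP$ whose minimizers are $\gamma_i$, $i\notin S$. Definition~\ref{def-curve} gives $\E\eta(T)\le e^{-2t}$.

By Markov's inequality, $\E[\eta(T)\mid\cD]\le e^{-t}$ with probability at least $1-e^{-t}$. On that event, $\PP(\eta(T)>e^{-t/2}\mid\cD)\le e^{-t/2}$.

Fix $T\subseteq S$ with $\eta(T)\le e^{-t/2}$. Since $\|\nabla F_i(\gamma_i)\|\le L\delta$, we have $n\sum_{i\in T}\|\nabla F_i(\gamma_i)\|^2\le\Delta$. We now pass to the centered tilts by Lemma~\ref{lem-change}. In case (a), $z^1$ is unsuccessful with probability at most $(e^{-t/2}e^{t/4})^{1/2}\le e^{-5}$. In case (b), each $z^q$ is successful with probability at least $(1-e^{-t/2})^2e^{-\Delta}\ge e^{-\Delta}/2$. So with probability at least $1-e^{-5}$, some $q\le\lceil10e^\Delta\rceil$ is successful, and this $q$ has $\log q\le\Delta+3$. On $\cE$, a successful $q$ satisfies
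\begin{equation}\label{eq-good}
E_q^2\le|V|(r(s)+\delta)^2 .
\end{equation}

{\bf Step 2: validation finds a nearly best entry.}
For $T\subseteq S$, let
\[
Z_q=\sum_{i\in V}\langle\nabla g_i(\theta_i^\star),\,u_i^q-\theta_i^\star\rangle .
\]
Given $T$, the tilts and the first halves of $\cD$, this is a sum of independent centered sub-Gaussian variables, with variance proxy $CE_q^2/n$. A union bound with weights proportional to $q^{-2}$ shows that, with probability at least $1-e^{-2t}$, all $q$ satisfy
\begin{equation}\label{eq-noise}
|Z_q|\le CE_q\sqrt{\frac{t+\log q}n}\le\frac\mu8E_q^2+\kappa_1\frac{t+\log q}n .
\end{equation}
The last step holds once $\kappa_1\ge2C^2/\mu$. By Markov's inequality, outside a $\cD$-measurable event of probability $e^{-t}$, the conditional probability given $\cD$ that $T\subseteq S$ and \eqref{eq-noise} fails is at most $e^{-t}$.

Put $G_q=\sum_{i\in V}[g_i(u_i^q)-g_i(\theta_i^\star)]$. On $\cE$, Taylor's theorem and \eqref{eq-safe} give $\mu E_q^2/4\le G_q-Z_q\le3LE_q^2/4$. Under \eqref{eq-noise}, it follows that
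\[
\frac\mu8E_q^2-\frac{\kappa_1t}n\ \le\ G_q+\frac{\kappa_1\log q}n\ \le\ LE_q^2+\frac{\kappa_1(t+2\log q)}n .
\]
Since $\widehat q$ minimizes the middle expression, $E_{\widehat q}^2\le C[E_q^2+(t+\log q)/n]$ for every $q$. Together with \eqref{eq-good}, this gives (b). Claim (a) is \eqref{eq-good} itself.

{\bf Step 3: probabilities.}
We have $\PP(T\not\subseteq S)\le(s-1)\varepsilon m/(m-1)\le1/20$. The total conditional failure probability is thus at most $1/20+e^{-t/2}+e^{-5}+e^{-t}<1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-upper}}\label{app-ind}

If $\rho$ satisfies \eqref{eq-adm}, so does every $\rho'\ge\rho$. Fix such a $\rho'\in\cR$ and take $s=s(\rho')$. Then $r(s)\le\rho'$ and $\Delta\le\min\{t+n\rho'^2,h\}/8$.

If $n\rho'^2<t$, then $Q=1$ and $\Delta\le t/4$, so Lemma~\ref{lem-one}(a) applies. Otherwise $\Delta\le\min\{n\rho'^2,h\}$, so Lemma~\ref{lem-one}(b) applies, and $(t+\Delta)/n\le2\rho'^2$. In both cases, each repetition has $T\subseteq S$ and records a point within $C(\rho'+\delta)$ of $\theta_j^\star$, with conditional probability at least $7/8$. These events are independent given $\cD$. By Lemma~\ref{lem-median}, the output of Algorithm~\ref{alg} is within $\kappa_2(\rho'+\delta)$ of $\theta_j^\star$, except with conditional probability $e^{-t}$.

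This holds for all $\rho'\in\cR$ with $\rho'\ge\rho$, with probability at least $1-(2+3|\cR|)e^{-t}$. Lemma~\ref{lem-select} then bounds the error by $4\kappa_2\rho+3\kappa_2\delta$. Combining this with \eqref{eq-safe} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm-avg}}\label{app-avg}

Fix $s\le s_\varepsilon$, so that $(s-1)\varepsilon\le1/40$ and $\varepsilon\le1/s$. Since $\delta\le\lambda$, we have $Q\ge10e^\Delta$. The bound in Lemma~\ref{lem-one}(b) is at most $sv_s^2$, where
\[
v_s^2=C\big(r(s)^2+\delta^2+\lambda^2/s\big).
\]
Condition on $\cD$ in $\cE$ and in the events of that lemma for all $j\in S$.

Consider an auxiliary experiment. Draw $T$ uniformly among \emph{all} $s$-subsets, and perform steps 2 and 3 with joint validation. Let $\mathcal G=\{T\subseteq S,\ E_{\widehat q}^2\le sv_s^2\}$. Conditionally on $j\in T$, this experiment is a repetition for task $j$. Hence $\PP(\mathcal G\mid j\in T)\ge7/8$ for $j\in S$. Define
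\[
a_j^2=\E\big[\mathbf 1_{\mathcal G}\,\|u_j^{\widehat q}-\theta_j^\star\|^2\ \big|\ j\in T\big].
\]
Because $\PP(j\in T)=s/m$,
\[
\sum_{j\in S}a_j^2=\frac ms\,\E\big[\mathbf 1_{\mathcal G}E_{\widehat q}^2\big]\le mv_s^2 .
\]
By Markov's inequality, a repetition for task $j$ lies in $\mathcal G$ and has squared error at most $8a_j^2$ with probability at least $3/4$. Lemma~\ref{lem-median} gives $\|\widehat\theta_j^s-\theta_j^\star\|^2\le72a_j^2$, except with probability $e^{-t}$. Over all pairs $(j,s)$, the total failure probability is at most $(2+3m^2)e^{-t}\le4m^2e^{-t}$.

Let $\Theta^\circ$ have columns $\theta_j^\star$ for $j\in U$ and $\widetilde\theta_j$ for $j\notin U$. Every column of $\widehat\Theta^s$ is within $2\lambda$ of the corresponding column of $\Theta^\circ$. So for all $s\le s_\varepsilon$,
\[
m^{-1/2}\|\widehat\Theta^s-\Theta^\circ\|_{\rm F}\le(72v_s^2+4\varepsilon\lambda^2)^{1/2}\le w(s)+\kappa_2\delta .
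\]
Lemma~\ref{lem-select} bounds the error of $\widehat\Theta$ by $4w(s_\varepsilon)+3\kappa_2\delta$. The theorem follows from $1/s_\varepsilon\le1/m+40\varepsilon$.\qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm-lower}}\label{app-minimax}

{\bf Step 1: construction.}
Let $W\in\R^{d\times m}$ have independent $N(0,2/n)$ entries, and choose $H>0$ with $\PP(2\|W\|_{\rm F}\ge H)\le e^{-3t}$. For each $\rho$ in the grid $\{2^{-l}\lambda_0:l=0,1,\dots\}$, put $k=\lceil n\rho^2\rceil\in[d]$. By a volume comparison, the unit ball of $\R^k$ contains a set $\cB_\rho$ of $16^k$ points at mutual distance at least $1/16$.

To each such $\rho$ we attach up to two vectors $a\in\R^m$ of \emph{loadings}.
\begin{enumerate}
\item[I.] If $\rho<r(m)$, take $a=(\rho/2,0,\dots,0)$.
\item[II.] If $\rho\ge r(m)$ and $s(\rho)-1\ge4t$, take $a=(\rho/2,16H,\dots,16H,0,\dots,0)$, where $16H$ is repeated $J=\lceil3t(m-1)/(s(\rho)-1)\rceil$ times. Call those $J$ tasks \emph{heavy}. The number being rounded is at least $3$, so
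\begin{equation}\label{eq-J}
J\le\frac{4t(m-1)}{s(\rho)-1}\le m-1 .
\end{equation}
\item[III.] If $\rho\ge r(m)$ and $\alpha:=\sqrt{C_0(t+n\rho^2)/(n\,s(\rho))}\le\rho/2$, take $a=(\rho/2,\alpha,\dots,\alpha)$.
\end{enumerate}
Each choice of $\rho$ and type defines a \emph{block}. For every block and every distinct value $b$ among its loadings, choose an \emph{anchor} $v(b)\in\R^d$; the dependence on the block is suppressed. Choose these countably many anchors so that all balls $B(v(b),b)$, across all blocks, are at distance at least $H$ from each other and from the origin. The block consists of the matrices
\[
\big(v(a_1)+a_1\beta,\ \dots,\ v(a_m)+a_m\beta\big),\qquad\beta\in\cB_\rho,
\]
and their column permutations. Let $\Omega$ be the union of all blocks and the zero matrix. A bounded set contains only finitely many possible columns. Hence $\Omega$ is closed, and least squares has a solution for every $T$.

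\medskip\noindent{\bf Step 2: the learning curve.}
Let $\Gamma\in\Omega$ and $|T|=s$, and write the data as $\Gamma+W$. The least squares fit satisfies $\|\widehat\Gamma_T-\Gamma_T\|_{\rm F}\le2\|W\|_{\rm F}$. Work on the event that this is less than $H$. If $\Gamma=0$, the fit is exact.

Otherwise, every fitted column in $T$ lies in the same ball as the true column. Let $\rho,\beta$ and the permuted loadings $a_i$ describe $\Gamma$. Then there is $\widehat\beta\in\cB_\rho$ with
\[
\widehat\gamma_i-\gamma_i=a_i(\widehat\beta-\beta),\qquad i\in T .
\]
If $T$ contains a heavy task, then $\widehat\beta=\beta$, since otherwise that column would have error at least $H$. All other loadings are at most $\rho/2$. So the maximum error is at most $\rho$ in every case. This is less than $r(s)$ for type I, and for the other types when $s<s(\rho)$.

For $s\ge s(\rho)$, we show that $\widehat\beta=\beta$ outside a further event of probability $e^{-3t}$. For type II, whichever task $T$ is required to contain, it misses all heavy tasks with probability at most $(1-J/(m-1))^{s-1}\le e^{-3t}$. For type III, replacing $\beta$ by $\beta'\ne\beta$ moves $\Gamma_T$ by a Frobenius distance $D$ with $D^2\ge s\alpha^2/256$. The new matrix fits at least as well as the true one with probability at most $e^{-nD^2/16}$. A union bound gives
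\[
16^k\exp\Big(-\frac{C_0(t+n\rho^2)}{4096}\Big)\le\exp\big(3(1+n\rho^2)-6(t+n\rho^2)\big)\le e^{-3t}.
\]
The total failure probability is at most $2e^{-3t}\le e^{-2t}$, which proves the first claim.

\medskip\noindent{\bf Step 3: hard instances.}
Round $\rho$ down to the grid. This loses a factor of at most two. It preserves the hypothesis, because $s(\cdot)$ is non-increasing. We exhibit $(\varepsilon,\delta)$-related matrices $\Theta^\beta$, $\beta\in\cB_\rho$, with $1\in S$, whose first columns are $v+\rho\beta/2$ for a fixed $v$ and whose other columns do not depend on $\beta$. Use the first of the following cases that applies.
\begin{itemize}
\item If $\rho<r(m)$, use the type I matrices themselves.
\item If $\delta\ge\rho/2$, use $(\rho\beta/2,0,\dots,0)$, which is $(0,\delta)$-related to the zero matrix.
\item If $(s(\rho)-1)\varepsilon\ge4t$, the type II block exists, and $J\le\varepsilon m$ by \eqref{eq-J}. Declare the heavy tasks outliers and move them to their anchor.
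\item Otherwise the second inequality in \eqref{eq-fail} holds, so $\alpha\le\delta<\rho/2$ and the type III block exists. Move tasks $2,\dots,m$ to their anchor. Each moves by at most $\delta$.
\end{itemize}

Let $\beta$ be uniform on $\cB_\rho$. Only the $2n$ samples of task $1$ depend on it. Comparing their law with the one at $\theta_1^\star=v$ bounds the mutual information by $n\rho^2/4\le k/4$. By Fano's inequality, any guess of $\beta$ is wrong with probability at least
\[
1-\frac{k/4+\log2}{k\log16}>\frac12 .
\]
The first columns are $\rho/32$ apart, so an estimate with error below $\rho/64$ would identify $\beta$. Undoing the rounding gives the second claim.\qed

\subsection{Proof of Corollary~\ref{cor-law}}\label{app-cor}

For the upper bound, apply Theorem~\ref{thm-upper} with $\cR=\{\rho_{c_0}\}$ and $h=\infty$, noting that $\lambda\asymp\lambda_0$. For the lower bound, $C_0\ge4t$, so every positive $\rho<\min\{\max\{\rho_{C_0},\delta\},\lambda_0\}$ meets the hypothesis of Theorem~\ref{thm-lower}.

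Now let $r(s)=K\lambda_0/\sqrt s$, and write $x=n\rho^2$ and $y=n\delta^2$. Then $s(\rho)=\lceil K^2d/x\rceil$. Up to constants, the constraints defining $\rho_a$ are $x\gtrsim d/m$, $x\gtrsim\varepsilon d$ and $(1+d/x)y\lesssim1+x$. The last one implies $x\gtrsim\min\{dy,\sqrt{dy}\}$, and it is implied by $x\gtrsim\min\{dy,\sqrt{dy}\}+y$. Therefore, for $a\in\{c_0,C_0\}$,
\[
\rho_a^2+\delta^2\asymp\lambda_0^2/m+\varepsilon\lambda_0^2+\min\{d\delta^2,\delta\lambda_0\}+\delta^2 .
\]
When $\delta\le\lambda_0$, the last term is at most the one before it. Capping at $\lambda_0^2$ gives \eqref{eq-law}.\qed

\subsection{Proof of Theorem~\ref{thm-oracle}}\label{app-oracle}

Draw $u_i,w_i$, $i\in[m]$, independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put
\[
\theta_i^\star=\rho w_i/2,\qquad\gamma_i=\theta_i^\star+\delta u_i,\qquad\Omega=\{\Gamma\}.
\]
Say that an input $(T,(x_i)_{i\in T})$ \emph{passes} if
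\[
|T|\ge s(\rho),\qquad
\sum_{i\in T}\|x_i-\theta_i^\star\|^2\le\frac{12|T|d}n,\qquad
\sum_{i\in T}\langle x_i-\theta_i^\star,u_i\rangle\ge\frac{|T|\delta}2 .
\]
The base method returns $\Gamma_T$ if the input passes and zero otherwise.

\medskip\noindent{\bf Step 1: the learning curve.}
Fix the $u_i$ and $w_i$. For $s<s(\rho)$, the error is $\|\gamma_i\|\le\rho<r(s)$. For $s\ge s(\rho)$, let $x_i=\gamma_i+\zeta_i$ with independent $\zeta_i\sim N(0,2I_d/n)$. The third condition fails with probability at most $e^{-sn\delta^2/16}$. By Gaussian concentration, $\|(\zeta_i)_{i\in T}\|_{\rm F}\le2\sqrt{2sd/n}$ except with probability $e^{-sd/2}$. This implies the second condition, since $\delta\le\lambda_0/2$ and $(1/2+2\sqrt2)^2<12$. The total failure probability is at most $2e^{-sn\delta^2/16}\le e^{-2t}$.

\medskip\noindent{\bf Step 2: the wrapper rarely finds a passing input.}
Run the wrapper against the oracle that always returns zero. The data depend on the $w_i$ but not on the $u_i$. So the $u_i$ are independent of $\Theta^\star$ and all inputs of this run, taken together. By Hoeffding's inequality, an input that meets the first two conditions meets the third with probability at most
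\[
\exp\Big(-\frac{(|T|\delta/2)^2}{2\cdot12|T|/n}\Big)\le e^{-s(\rho)n\delta^2/96}\le e^{-5t}N^{-5}.
\]
Thus, with probability at least $1-e^{-5}$, none of these inputs passes. The run against the true base method is then identical.

\medskip\noindent{\bf Step 3: estimation without the oracle.}
The run against the zero oracle is an estimator based on the data alone. The entries of $\Theta^\star$ are independent signs times $\rho/(2\sqrt d)\le1/(2\sqrt n)$, observed with noise variance $1/(2n)$. Each sign is missed with probability at least $\Phi(-1/\sqrt2)>0.23$. The fraction $X\in[0,1]$ of missed signs therefore satisfies $\PP(X\ge0.1)\ge0.13/0.9$, and the average squared error is at least $X\rho^2/4$.

Since $0.13/0.9-e^{-5}>1/8$, the claim holds on average over $(u_i,w_i)_{i\in[m]}$, and hence for some realization. Counting only the signs in the first column proves the statement for task $1$.\qed

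\section{Technical lemmas}

These three facts are standard; see the references in the introduction.

\begin{lemma}[Change of measure]\label{lem-change}
Let $P$ and $P'$ be Gaussian laws with covariance $I/n$ whose means differ by $a$. Every event $G$ satisfies $P'(G)^2\le e^{n\|a\|^2}P(G)$, and likewise with $P$ and $P'$ exchanged.
\end{lemma}
\begin{proof}
Apply the Cauchy--Schwarz inequality and $\E_P(dP'/dP)^2=e^{n\|a\|^2}$.
\end{proof}

\begin{lemma}[Metric median]\label{lem-median}
Consider $\lceil8t\rceil$ points and as many independent events, each of probability at least $3/4$. Suppose that on the $b$-th event, the $b$-th point is within $e$ of a fixed $y$. With probability at least $1-\exp(-t)$, the metric median is within $3e$ of $y$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, more than half of the points lie in $B(y,e)$ with the stated probability. A ball of radius $2e$ around any of them contains more than half of all points. The same is then true of the median, so its ball contains a point of $B(y,e)$.
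\end{proof}

\begin{lemma}[Selection]\label{lem-select}
If $b\ge0$ and $\|y_a-y\|\le w(a)+b$ for all $a\ge a^\star$, then the rule \eqref{eq-gl} satisfies $\|y_{\widehat a}-y\|\le4w(a^\star)+3b$.
\end{lemma}
\begin{proof}
The criterion \eqref{eq-gl} is at most $w(a^\star)+2b$ at $a^\star$, and hence at $\widehat a$. If $\widehat a\ge a^\star$, then $w(\widehat a)\le w(a^\star)+2b$ and the hypothesis applies to $\widehat a$. Otherwise $\|y_{\widehat a}-y_{a^\star}\|\le3w(a^\star)+2b$, and the triangle inequality gives the claim.
\end{proof}

\end{document}
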